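# The Price of Safe Relaxed Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

Relaxed supervision makes inference tractable by giving partial credit to near misses, but the best model under the relaxed loss may put all of its mass on an answer that is never correct. We ask what it costs to rule this out. Call a relaxation *safe* if, for every label distribution, the relaxed loss over all output distributions has a minimizer that produces only correct answers. For symmetric relaxations on a finite output space, safety is equivalent to Frostman's maximum principle.

Our main result is that this principle forces low complexity. Under any distribution of candidate outputs, at most $O(\delta^{-2}\log^4(2/\delta))$ labels have credit functions that are pairwise $\delta$ apart in $L^2$, however large the output space is. The exponent $2$ is optimal. Now suppose that a learner sees a $k$-bit label only through $\tau$ accept/reject trials per round, with one safe symmetric relaxation per round and $k\le\tau\le2^{o(k)}$. Then $(1+o(1))\,k/(2\log_2\tau)$ rounds are necessary and sufficient to recover the label with high probability. An unsafe relaxation needs only one round of $O(k^2\log k)$ trials.

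## 1 Introduction

In weakly supervised learning, a model maps an input $x$ to a latent variable $z$, and only the output $y=f(z)$ is observed. Early in training, almost no sample $z$ reproduces the label. Steinhardt and Liang [1] therefore replace exact agreement by a graded notion of agreement, and accept a sample with a probability that depends on how close its output is to the label.

Grading has a side effect. When an input has several correct answers, an incorrect answer that resembles all of them can outscore each of them. Lemma 3.2 of [1] produces such an answer by adding an artificial point and an extra constraint, and a note after its proof suggests that the problem is easy to avoid in practice. This raises a design question:

> Can a relaxation exclude such answers for every label distribution and still tell the learner much about the label?

We answer it for all symmetric relaxations on a finite output space, which include every relaxation built from projections as in [1]. A safe relaxation can be informative, but a batch of $\tau$ trials reveals only $O(\log\tau)$ bits, however long the label is. The argument has three steps.

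First, for an unrestricted model family, a relaxation either satisfies the maximum principle of potential theory and is safe, or it fails completely on some label distribution. The coordinatewise relaxation of [1] is safe exactly when it corrupts at most one coordinate in expectation (Section 3.1).

Second, we bound the packing numbers of every symmetric relaxation that satisfies the maximum principle, even approximately (Section 3.2). This is the main contribution. The strongest general structural result that we know for these kernels is that they are positive semidefinite [3]. That property allows $\exp(\Omega(\delta^{-2}))$ labels at mutual distance $\delta$. We show that the true maximum is $\delta^{-2}$, up to logarithmic factors.

Third, we deduce that exact gradients take few distinct values, and we find the number of sampling rounds needed to learn a label, including the leading constant (Section 4). Earlier work is discussed in Section 5, and proofs are in the appendices.

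## 2 Framework

Fix an input $x$ and a finite output space $\mathcal Y$. Write $\Delta(S)$ for the distributions supported in $S\subseteq\mathcal Y$. A model induces a law $p\in\Delta(\mathcal Y)$ for the output $u=f(z)$. Labels are drawn from $p^*$, and we call the elements of $S^*=\operatorname{supp}p^*$ *correct*. Logarithms are natural unless a base is shown.

**Definition 2.1.** A *relaxation* is a symmetric function $C:\mathcal Y\times\mathcal Y\to[0,1]$ with $C(y,y)=1$. The number $C(u,y)$ is the *credit* given to output $u$ when the label is $y$.

We treat $C$ as a matrix, so that $Cp(y)=\sum_u C(y,u)p(u)$. A rejection sampler draws $u\sim p$ and accepts it with probability $C(u,y)$. Its acceptance rate is $Cp(y)$, and the relaxed loss is

$$L(p)=-\sum_{y\in S^*}p^*(y)\log Cp(y).\tag{1}$$

The relaxations of [1], with no side constraint ($\mathbb T\equiv1$), use projections $\pi_j:\mathcal Y\to\mathcal Y_j$ and penalties $\beta_j\ge0$:

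$$C(u,y)=\exp\Big(-\sum_{j=1}^k\beta_j\,\mathbb I[\pi_j(u)\ne\pi_j(y)]\Big).\tag{2}$$

Their loss is (1) plus the normalizer $A(\beta)=\sum_j\log(1+(|\mathcal Y_j|-1)e^{-\beta_j})$, which does not depend on $p$.

**Example 2.2 (product relaxation).** Take $\mathcal Y=\prod_j\mathcal Y_j$ and $\pi_j(y)=y_j$. Each wrong coordinate is penalized separately.

**Example 2.3 (prefix relaxation).** On the same space, take $\pi_j(y)=(y_1,\dots,y_j)$. Credit is a nondecreasing function of the length of the common prefix.

To separate the effect of the relaxation from that of misspecification, we let $p$ range over all of $\Delta(\mathcal Y)$.

**Definition 2.4.** A relaxation is *safe* if, for every $p^*$, some minimizer of $L$ over $\Delta(\mathcal Y)$ lies in $\Delta(S^*)$.

Safety asks much less than consistency. The learned model may distort the frequencies of the correct answers, or omit most of them.

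## 3 Analysis

### 3.1 Which relaxations are safe

Define the *defect* of a relaxation by

$$\eta(C)=\sup_{w\in\Delta(\mathcal Y)}\Big[\max_{u\in\mathcal Y}Cw(u)-\max_{y\in\operatorname{supp}w}Cw(y)\Big].\tag{3}$$

The condition $\eta(C)=0$ says that every potential $Cw$ attains its maximum on the support of $w$. This is Frostman's maximum principle [2].

**Proposition 3.1.** If $\eta(C)=0$, then $C$ is safe. If $\eta(C)>\epsilon>0$, then there are a label distribution $p^*$ and an output $u\notin S^*$, with point mass $p_u$, such that

$$L(p)\ge L(p_u)+\epsilon\,p(S^*)\qquad\text{for all }p\in\Delta(\mathcal Y).$$

In particular, every minimizer of $L$ is then correct with probability zero.

Thus failure, when it occurs, is total. The proposition also gives a meaning to small defects. If every $p^*$ admits a model in $\Delta(S^*)$ whose loss is within $\epsilon$ of optimal, then $\eta(C)\le\epsilon$.

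Prefix relaxations are safe for every $\beta$, by the usual ultrametric argument. Given $w$ and $u$, pick $y\in\operatorname{supp}w$ sharing the longest prefix with $u$. Then $C(y,y')\ge C(u,y')$ for all $y'\in\operatorname{supp}w$, so $Cw(y)\ge Cw(u)$. Product relaxations have a sharp threshold.

**Proposition 3.2.** Consider the product relaxation with $n_j=|\mathcal Y_j|\ge2$ and $0<\beta_j<\infty$, and let

$$\rho_j=\frac{(n_j-1)e^{-\beta_j}}{1+(n_j-1)e^{-\beta_j}}.$$

It is safe if and only if $\sum_j\rho_j\le1$. In that case $e^{A(\beta)}\le2\max_jn_j$.

Here $\rho_j$ is the probability that the normalized relaxation corrupts coordinate $j$. The uniform model has acceptance rate $e^{A(\beta)}/|\mathcal Y|$. On binary strings, a safe product relaxation therefore speeds up rejection sampling from that model by a factor of at most $4$.

### 3.2 How many labels can be told apart

One might hope that a better design would combine the safety of prefix credit with feedback on all coordinates at once. The next result is the obstruction.

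**Theorem 3.3.** Let $C$ be a relaxation, and let $U\subseteq\mathcal Y$ have $N\ge2$ elements, with $\eta(C)\le1/N$. There is a random ordering $X_0,\dots,X_{N-1}$ of $U$ such that, for every $u\in\mathcal Y$,

$$\mathbb E\sum_{t=0}^{N-2}\big(C(u,X_{t+1})-C(u,X_t)\big)^2\le625\log_2^4(4N).$$

The maximum principle lets us walk through $U$ so that the credit of each label is a submartingale until that label is visited. This gives no direct control of $C(u,\cdot)$ when $u$ has already been visited or lies outside $U$. We recover that control from symmetry. At each time scale, the drifts of the walk satisfy a Bessel inequality in the Hilbert space of the kernel, and drift bounds at all scales then bound the quadratic variation.

For $\mu\in\Delta(\mathcal Y)$, define

$$d_\mu(y,y')^2=\mathbb E_{u\sim\mu}\big[(C(u,y)-C(u,y'))^2\big].$$

For $0<\delta\le1$, let $M(\delta)$ be the least integer $M\ge2$ with $(M-1)\delta^2>625\log_2^4(4M)$. Then

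$$M(\delta)=O\big(\delta^{-2}\log^4(2/\delta)\big).\tag{4}$$

**Theorem 3.4.** Suppose that $\eta(C)\le1/M(\delta)$. For every $\mu$, any set of labels with pairwise $d_\mu$-distances greater than $\delta$ has fewer than $M(\delta)$ elements. Consequently, every set of labels contains a $\delta$-cover of itself with fewer than $M(\delta)$ elements.

The exponent cannot be improved. The identity matrix on $N$ labels is safe, and under uniform $\mu$ its labels are at mutual distance $\sqrt{2/N}$.

Positive semidefiniteness alone gives no such bound. The product relaxation on $\{0,1\}^k$ with $\beta_j=1/k$ is positive semidefinite. By (11) below and Bessel's inequality, labels at Hamming distance $d$ are at least $\sqrt d/(2ek)$ apart under uniform $\mu$. A code of linear distance and positive rate then gives $\exp(\Omega(\delta^{-2}))$ labels at mutual distance $\delta\asymp k^{-1/2}$.

## 4 Inference and Learning

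### 4.1 Exact gradients

Theorem 3.4 limits gradient methods even if inference is exact. Let $p_\theta(z\mid x)\propto\exp(\theta^\top\phi(x,z))$, and fix $x$ and $\theta$. The acceptance rate and gradient for label $y$ are

$$a(y)=\mathbb E_\theta[C(f(z),y)],\qquad G(y)=\nabla_\theta\log a(y).$$

**Corollary 4.1.** Scale the features so that $\operatorname{Cov}_\theta[\phi]\preceq I$. Let $\tau\ge1$, $0<\epsilon\le1$ and $M=M(\epsilon/(2\tau^2))$, and suppose that $\eta(C)\le1/M$. Then $\{G(y):a(y)\ge1/\tau\}$ is covered by $M$ Euclidean balls of radius $\epsilon$.

So among labels that need at most $\tau$ expected samples, the gradient is described to accuracy $\epsilon$ by $O(\log(2\tau/\epsilon))$ bits. Neither the number of parameters nor the size of $\mathcal Y$ enters.

### 4.2 Number of rounds needed to learn

Let a hidden random variable $\omega$ determine the labels of all examples. In each *round*, a learner chooses one example, one relaxation $C$, and $\tau\ge2$ candidate outputs $u_1,\dots,u_\tau$. These choices may depend on earlier rounds and on private randomness. If the example has label $y$, the learner receives independent responses of one of two kinds:

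- *accept/reject:* $R_i\sim\operatorname{Bernoulli}(C(u_i,y))$;
- *noisy scores:* $R_i\sim\mathcal N(C(u_i,y),1)$.

It has no other access to the labels, and its computation is unlimited. For example, estimating $G(y)$ by rejection sampling with at most $\tau$ proposals is one accept/reject round. The relaxation may change between rounds, so annealing is allowed.

**Theorem 4.2.** Put $\delta=1/\tau$ for accept/reject responses and $\delta=1/\sqrt\tau$ for noisy scores. If every relaxation used has defect at most $1/M(\delta)$, then the mutual information between $\omega$ and the transcript of $r$ rounds is at most $r(\log M(\delta)+8)$.

By (4), this is $(2+o(1))\log_2\tau$ bits per round in the first case and $(1+o(1))\log_2\tau$ bits in the second. Both constants are attained.

**Theorem 4.3.** Let $y$ be uniform on $\{0,1\}^k$, where $k\to\infty$, $\tau\ge k$ and $\log\tau=o(k)$. The least number of rounds in which a learner using safe relaxations can identify $y$ with probability at least $1-1/k$ is

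$$(1+o(1))\frac{k}{2\log_2\tau}\ \text{ with accept/reject responses},\qquad(1+o(1))\frac{k}{\log_2\tau}\ \text{ with noisy scores}.$$

The lower bounds also hold for the defects allowed in Theorem 4.2. In contrast, the product relaxation with $\beta_j=1/k$ achieves the same success probability in one round of $O(k^2\log k)$ trials, with either kind of response.

With $\tau=k^3$, for instance, safety raises the number of rounds from $1$ to $\Theta(k/\log k)$.

## 5 Discussion

**Earlier work.** The loss (1) is a mixture likelihood, and Proposition 3.1 rests on its standard optimality conditions [4]. Xiong, Ju and Rao [5] use those conditions to show that, on the line, Laplace and other convex radial kernels keep the fitted mixture on the observations. Nueve et al. [6] give an example in which Hamming loss on the three-dimensional cube favors an outcome of probability zero. The necessity part of Proposition 3.2 uses the same configuration of neighbors.

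The maximum principle and the sweeping of measures are classical; see [7] for finite spaces. Lemmas A.1 and A.2 are quantitative forms of classical facts, the second due to Ninomiya [3].

The closest precursor of Theorem 3.4 is the energy method for electrical networks. Devriendt [8, Proposition 4.7 and Corollary 4.8] gives its two basic identities for similarity matrices. When the associated conductances are nonnegative, averaging these identities finds two of the $N$ labels within distance $O(N^{-1/2})$. The maximum principle does not imply this sign condition. For example, it fails for the safe relaxation on five labels whose off-diagonal credits are all $1/2$, except for one pair with credit $1/4$. Our proof needs no condition on the inverse matrix and tolerates a positive defect.

Theorem 3.3 resembles the spanning paths with few crossings of Chazelle and Welzl [9]. They derive a path from a packing bound, and we argue in the opposite direction. In evolutionary computation, a round lower bound of the order in Theorem 4.3 is known for one prefix score, LeadingOnes, and a restricted class of search heuristics [10]. Our bound covers every safe symmetric score and every learner in the model of Section 4.2.

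**Symmetry is needed.** On $\{0,1\}^k$, let $e_j$ be the unit vectors. Set $C(y,y)=1$, set $C(e_j,y)=0$ when $y_j=0$ and $y$ is not a unit vector, and set all other credits to $1/2$. Under any $w$, outputs off the support earn average credit at most $1/2$, while some output on the support earns at least $1/2$. So this asymmetric rule satisfies the maximum principle. Yet one round of $O(k\log k)$ trials at the unit vectors reveals the label.

**Scope.** Safety is a guarantee over all label distributions, and a designer who knows more about $p^*$ may not need it. It concerns the support of the learned model and does not give a relative loss bound. Theorems 4.2 and 4.3 count the use of several relaxations as several rounds. They do not apply to updates that inspect which constraints were violated, such as the update of $\beta$ in [1]. We do not know whether the logarithmic factor in (4) is necessary.

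## A Proofs for Section 3

### A.1 Which relaxations are safe

*Proof of Proposition 3.1.* Suppose that $\eta(C)=0$, and let $p$ minimize $L$ over $\Delta(S^*)$. The minimum is finite because $Cp^*\ge p^*$. Put $w=p^*/Cp$ on $S^*$ and $w=0$ elsewhere. Then $\nabla L(p)=-Cw$ and $p^\top Cw=1$, so first-order optimality gives $Cw\le1$ on $S^*$. The maximum principle extends this to all of $\mathcal Y$. That is the first-order condition over $\Delta(\mathcal Y)$, and $L$ is convex, so $p$ is a global minimizer.

Now suppose that $\eta(C)>\epsilon$. Choose $w\in\Delta(\mathcal Y)$ and a maximizer $u$ of $Cw$ such that $Cw\le c-\epsilon$ on $\operatorname{supp}w$, where $c=Cw(u)\in(0,1]$. Define $p^*(y)=w(y)C(u,y)/c$. Then $S^*\subseteq\operatorname{supp}w$, so $u\notin S^*$. For any $p$ of finite loss,

$$\begin{aligned}
L(p_u)-L(p)&=\mathbb E_{p^*}\log\frac{Cp(y)}{C(u,y)}
\overset{(a)}{\le}\log\frac{w^\top Cp}{c}\\
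&\overset{(b)}{\le}\log\Big(1-\frac{\epsilon\,p(S^*)}{c}\Big)\le-\epsilon\,p(S^*).
\end{aligned}$$

Step (a) is Jensen's inequality. Step (b) uses $w^\top Cp=p^\top Cw$, together with $Cw\le c$ everywhere and $Cw\le c-\epsilon$ on $S^*$. □

*Proof of Proposition 3.2.* Write $t_j=e^{-\beta_j}$, $a_j=(n_j-1)t_j$ and $s=\sum_j\rho_j$. Note that $\rho_j/a_j=1-\rho_j$. Two outputs are *neighbors* if they differ in exactly one coordinate.

Suppose that $s\le1$. From an output $u$, draw a neighbor $v$ by choosing $j$ with probability proportional to $\rho_j/(1-t_j)$ and replacing $u_j$ with a uniformly random different symbol. Fix $y\ne u$ and let $D=\{j:y_j\ne u_j\}$. Given $j$, the expected relative change in credit is $(1-t_j)/a_j$ if $j\in D$, and $-(1-t_j)$ otherwise. Hence $\mathbb E\,C(v,y)/C(u,y)-1$ is a positive multiple of

$$\sum_{j\in D}(1-\rho_j)-\sum_{j\notin D}\rho_j=|D|-s\ge0.$$

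It follows that $Cw(u)\le\mathbb E\,Cw(v)$ whenever $w\in\Delta(\mathcal Y)$ and $w(u)=0$. If such a $u$ maximizes $Cw$, then so do all its neighbors. The neighbor graph is connected, so some maximizer lies in $\operatorname{supp}w$, and $\eta(C)=0$.

Suppose instead that $s>1$. Fix $u$, and let $w$ give weight $1-\rho_j$ to each neighbor of $u$ in direction $j$. Then $Cw(u)=s$, while a neighbor $v$ in direction $j$ has

$$Cw(v)=t_j(s-\rho_j)+(1-\rho_j)\big(1+(n_j-2)t_j\big)=t_js+1-t_j<s.$$

Normalizing $w$ shows that $\eta(C)>0$.

Finally, let $s\le1$ and note that $e^{-A(\beta)}=\prod_j(1-\rho_j)$. If every $\rho_j\le1/2$, then $1-\rho_j\ge4^{-\rho_j}$, so the product is at least $1/4$. Otherwise some $\rho_j>1/2$. Its factor is at least $1/n_j$, and the other factors have product at least $1-\sum_{i\ne j}\rho_i\ge1/2$. □

### A.2 How many labels can be told apart

Write $\eta=\eta(C)$. We use four lemmas.

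**Lemma A.1.** For every $u\in\mathcal Y$ and nonempty $S\subseteq\mathcal Y$, there is $\nu\in\Delta(S)$ with $C\nu(y)\ge C(u,y)-\eta$ for all $y\in S$.

*Proof.* By the minimax theorem and (3),

$$\max_{\nu\in\Delta(S)}\min_{w\in\Delta(S)}\big[\nu^\top Cw-Cw(u)\big]=\min_{w\in\Delta(S)}\Big[\max_{y\in S}Cw(y)-Cw(u)\Big]\ge-\eta.$$

Take an optimal $\nu$, and let $w$ range over point masses. □

**Lemma A.2.** Every $v\in\mathbb R^{\mathcal Y}$ satisfies $v^\top Cv\ge-\frac\eta2\|v\|_1^2$.

*Proof.* Let $v$ minimize $v^\top Cv$ subject to $\|v\|_1\le1$. We may assume that the minimum is $-\kappa<0$, so that $\|v\|_1=1$. The positive and negative parts $v_+,v_-$ are both nonzero, because $C$ has nonnegative entries.

Among vectors with the same sign pattern as $v$, the constraint is linear. Thus $Cv$ is a constant multiple of $\operatorname{sign}(v)$ on $\operatorname{supp}v$, and pairing with $v$ shows that the constant is $-\kappa$. In other words,

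$$Cv_+=Cv_--\kappa\ \text{ on }\operatorname{supp}v_+,\qquad Cv_-=Cv_+-\kappa\ \text{ on }\operatorname{supp}v_-.$$

Let $c_\pm$ be the maximum of $Cv_\pm$ on $\operatorname{supp}v_\pm$. By (3),

$$c_+\le c_-+\eta\|v_-\|_1-\kappa,\qquad c_-\le c_++\eta\|v_+\|_1-\kappa.$$

Adding gives $2\kappa\le\eta$. □

The next lemma needs control of each vector only against its predecessors.

**Lemma A.3.** Let $b_1,\dots,b_m$ be vectors in a Hilbert space, with $\|b_i\|^2\le a$ and $\sum_{i'<i}|\langle b_{i'},b_i\rangle|\le B$ for every $i$. Then, for every $g$,

$$\sum_i\langle g,b_i\rangle^2\le(a+3B)(1+\log_2m)\|g\|^2.$$

*Proof.* For any index set $I$, the sum of $|\langle b_i,b_{i'}\rangle|$ over pairs $i<i'$ in $I$ is at most $B|I|$. So at least half of the indices $i\in I$ satisfy $\sum_{i'\in I,\,i'>i}|\langle b_i,b_{i'}\rangle|\le2B$. The Gram matrix on these indices is symmetric with absolute row sums at most $a+3B$, so its operator norm is at most $a+3B$. These indices therefore contribute at most $(a+3B)\|g\|^2$. Remove them and repeat. After at most $1+\log_2m$ steps no index remains. □

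The last lemma follows the dyadic argument that Peligrad and Utev [11] use for stationary sequences.

**Lemma A.4.** Let $Y_0,\dots,Y_{2^n}$ be a $[0,1]$-valued process adapted to $(\mathcal F_t)$, and define

$$D_j^2=\mathbb E\sum_{0\le i<2^{n-j}}\Big(\mathbb E\big[Y_{(i+1)2^j}\mid\mathcal F_{i2^j}\big]-Y_{i2^j}\Big)^2.$$

Then

$$\Big(\mathbb E\sum_t(Y_{t+1}-Y_t)^2\Big)^{1/2}\le1+(1+\sqrt2)\sum_{j=0}^{n-1}D_j.$$

*Proof.* Give random sequences the norm $\|\xi\|=(\mathbb E\sum_i\xi_i^2)^{1/2}$. Let $V_j$ be the norm of the increments $Y_{(i+1)2^j}-Y_{i2^j}$. For $j<n$, split these increments into conditional means $d_i$ and martingale differences $\xi_i$. Then

$$V_j\le D_j+\|\xi\|\overset{(a)}{=}D_j+\|(\xi_{2i}+\xi_{2i+1})_i\|\overset{(b)}{\le}D_j+V_{j+1}+\sqrt2D_j.$$

Step (a) is orthogonality of martingale differences. For (b), note that $\xi_{2i}+\xi_{2i+1}$ equals an increment at scale $j+1$ minus $d_{2i}+d_{2i+1}$. Sum over $j$ and use $V_n\le1$. □

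*Proof of Theorem 3.3.*

**The ordering.** Choose $X_0\in U$ arbitrarily. For $t\le N-2$, draw $X_{t+1}$ from the distribution that Lemma A.1 provides for the point $X_t$ and the set $U\setminus\{X_0,\dots,X_t\}$. This construction does not involve $u$. Put $X_t=X_{N-1}$ for $t\ge N$, and let $n=\lceil\log_2N\rceil$. Let $(\mathcal F_t)$ be the natural filtration, and let $T_y\le N-1$ be the first time at which $y$ is visited.

**The embedding.** Fix $u\in\mathcal Y$, and form the credit matrix on $U$ together with one additional copy of $u$. By Lemma A.2 and Cauchy–Schwarz, its least eigenvalue is at least $-\eta(N+1)/2\ge-1$. This also holds when $u\in U$, since merging two coordinates does not increase the $\ell_1$ norm. Adding the identity therefore gives a Gram matrix. We obtain vectors $g$ and $h(y)$, for $y\in U$, with

$$\langle h(y),h(y')\rangle=K(y,y'):=C(y,y')+\mathbb I[y=y'],\qquad\langle g,h(y)\rangle=C(u,y),\qquad\|g\|^2=2.$$

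We will apply Lemma A.4 to $Y_t=C(u,X_t)$. Fix a scale $\ell=2^j$ with $j<n$, write $\mathbb E_i=\mathbb E[\,\cdot\mid\mathcal F_{i\ell}]$, and define

$$b_i=\mathbb E_i\big[h(X_{(i+1)\ell})\big]-h(X_{i\ell}),\qquad0\le i<2^{n-j}.$$

Then $D_j^2=\mathbb E\sum_i\langle g,b_i\rangle^2$. Also $\|b_i\|^2\le4$, because $\|h(y)-h(y')\|^2\le4$ for all $y,y'$.

**Drift at unvisited labels.** For $y\in U$, put

$$\alpha_i(y)=|\langle b_i,h(y)\rangle|\,\mathbb I[i\ell<T_y],\qquad B_y=\sum_i\alpha_i(y).$$

Consider the two processes

$$Z_t=K(X_{t\wedge T_y},y)+\eta\,(t\wedge T_y),\qquad J_t=\eta\,(t\wedge T_y)+2\,\mathbb I[T_y\le t].$$

Both take values in $[0,3]$, and $J$ is nondecreasing. The process $Z$ is a submartingale. Indeed, on $\{t<T_y\}$, Lemma A.1 gives

$$\mathbb E[K(X_{t+1},y)\mid\mathcal F_t]\ge C(X_t,y)-\eta=K(X_t,y)-\eta.$$

On $\{i\ell<T_y\}$, the increment $K(X_{(i+1)\ell},y)-K(X_{i\ell},y)$ differs from $Z_{(i+1)\ell}-Z_{i\ell}$ by at most $J_{(i+1)\ell}-J_{i\ell}$. Since the increment of $Z$ has nonnegative conditional mean,

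$$\alpha_i(y)\le\mathbb E_i\big[(Z+J)_{(i+1)\ell}-(Z+J)_{i\ell}\big].\tag{5}$$

Off this event both sides of (5) vanish. Telescoping gives

$$\mathbb E_{i_0}\sum_{i\ge i_0}\alpha_i(y)\le6\qquad\text{for every }i_0.\tag{6}$$

We now use Khas'minskii's moment argument [12]. Each $\alpha_i(y)$ is nonnegative and $\mathcal F_{i\ell}$-measurable. Applying (6) repeatedly to the last index, we get for every integer $q\ge1$

$$\mathbb E B_y^q\le q!\;\mathbb E\sum_{i_1\le\dots\le i_q}\alpha_{i_1}(y)\cdots\alpha_{i_q}(y)\le q!\,6^q.$$

Hence $\mathbb Ee^{B_y/12}\le2$. By Jensen's inequality, $B^*=\max_{y\in U}B_y$ satisfies

$$\mathbb EB^*\le12\log(2N).\tag{7}$$

**Drift in every direction.** Fix a realization of the walk and an index $i$. If $i\ell\ge N-1$, then $b_i=0$. Otherwise $b_i=\sum_y\sigma(y)h(y)$, where $\|\sigma\|_1\le2$ and $\sigma$ is supported on labels not visited before time $i\ell$. These labels have $T_y>i'\ell$ for every $i'<i$. In both cases,

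$$\sum_{i'<i}|\langle b_{i'},b_i\rangle|\le2\max_y\sum_{i'<i}\alpha_{i'}(y)\le2B^*.\tag{8}$$

Therefore

$$D_j^2\overset{(a)}{\le}2(n+1)(4+6\,\mathbb EB^*)\overset{(b)}{\le}2(n+1)\big(4+72\log(2N)\big)\overset{(c)}{\le}104(n+1)^2.\tag{9}$$

Step (a) applies Lemma A.3 to each realization, using (8). Step (b) is (7). Step (c) uses $\log(2N)\le(n+1)\log2$ and $n\ge1$.

Since $(1+\sqrt2)\sqrt{104}<25$, Lemma A.4 and (9) give

$$\Big(\mathbb E\sum_t(Y_{t+1}-Y_t)^2\Big)^{1/2}\le1+25n(n+1)\le25(n+1)^2.$$

Finally, $n+1\le\log_2(4N)$. □

*Proof of Theorem 3.4.* Suppose that $M=M(\delta)$ labels have pairwise distances greater than $\delta$. Order them by Theorem 3.3 and average its conclusion over $u\sim\mu$:

$$(M-1)\delta^2\le\mathbb E\sum_td_\mu(X_t,X_{t+1})^2\le625\log_2^4(4M).$$

This contradicts the definition of $M(\delta)$. For the covering statement, take a maximal subset with pairwise distances greater than $\delta$. □

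## B Proofs for Section 4

### B.1 Exact gradients

*Proof of Corollary 4.1.* Let $\mu$ be the law of $f(z)$, and write $C_y=C(\cdot,y)$. We have

$$G(y)=\mathbb E_\theta\big[(\phi-\mathbb E_\theta\phi)\,C_y(f(z))\big]/a(y).$$

Suppose that $a(y),a(y')\ge1/\tau$ and $d_\mu(y,y')\le\delta$. Then $|a(y)-a(y')|\le\delta$. Testing against unit vectors and using Cauchy–Schwarz with $\operatorname{Cov}_\theta[\phi]\preceq I$ gives

$$\|G(y)-G(y')\|_2\le\Big\|\frac{C_y}{a(y)}-\frac{C_{y'}}{a(y')}\Big\|_{L^2(\mu)}\le\tau\delta+\tau^2\delta\le2\tau^2\delta.$$

Apply Theorem 3.4 to $\{y:a(y)\ge1/\tau\}$ with $\delta=\epsilon/(2\tau^2)$. □

### B.2 Number of rounds needed to learn

*Proof of Theorem 4.2.* We use the covering bound on mutual information of Yang and Barron [13]. Condition on the earlier rounds and the learner's randomness. This fixes the example, the relaxation and the candidates. Let $P_y$ be the law of the responses $R$ under label $y$, and let $\mu$ be the empirical distribution of the candidates. Theorem 3.4 gives a $\delta$-cover of $\mathcal Y$ with fewer than $M(\delta)$ centers.

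We assign a law $Q_c$ to each center $c$, and let $Q$ be the uniform mixture of these laws. If $c(y)$ is a center within $\delta$ of $y$, then

$$I(\omega;R)\le\max_y\mathrm{KL}(P_y\,\|\,Q)\le\log M(\delta)+\max_y\mathrm{KL}(P_y\,\|\,Q_{c(y)}).\tag{10}$$

For noisy scores take $Q_c=P_c$. The last term is at most $\tau\delta^2/2=1/2$.

For accept/reject responses, let $Q_c$ have independent Bernoulli coordinates whose means $q_i$ are the numbers $C(u_i,c)$ clipped to $[1/\tau,1-1/\tau]$. Then $q_i(1-q_i)\ge1/(2\tau)$. Bounding each KL divergence by the $\chi^2$ divergence,

$$\mathrm{KL}(P_y\,\|\,Q_{c(y)})\le\sum_{i=1}^\tau\frac{(C(u_i,y)-q_i)^2}{q_i(1-q_i)}\le2\tau\Big(2\tau\delta^2+\frac2\tau\Big)=8.$$

Sum (10) over the rounds by the chain rule. □

For the upper bounds we need two constructions of safe relaxations.

**Lemma B.1.**

(i) If $C_0$ is a safe relaxation on $\mathcal Y_0$ and $\pi:\mathcal Y\to\mathcal Y_0$ is any map, then $C(u,y)=C_0(\pi(u),\pi(y))$ is safe.

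(ii) A relaxation of the form $\gamma\mathbf 1\mathbf 1^\top+H$ is safe if $H$ is positive semidefinite with nonpositive off-diagonal entries.

*Proof.* For (i), we have $Cw(u)=C_0\bar w(\pi(u))$, where $\bar w$ is the image of $w$ under $\pi$. The maximum of $C_0\bar w$ is attained on $\operatorname{supp}\bar w=\pi(\operatorname{supp}w)$.

For (ii), we have $Hw\le0$ off the support of $w$. Since $w^\top Hw\ge0$, we also have $Hw\ge0$ somewhere on the support. In both cases the defect is zero. □

*Proof of Theorem 4.3.*

**Lower bounds.** By Fano's inequality, a successful transcript has mutual information at least $(k-2)\log2$ with $y$. Apply Theorem 4.2 and (4).

For the upper bounds, cover the coordinates by $\lceil k/m\rceil$ blocks of size $m=o(k)$, allowing the last two to overlap. We recover one block per round. By Lemma B.1(i), it suffices to give a safe relaxation on $\{0,1\}^m$.

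**Noisy scores.** Use the identity matrix. Try each of the $2^m$ block values $\lceil8\log(k^22^m)\rceil$ times, and compare its average score with $1/2$. Each comparison errs with probability at most $k^{-2}2^{-m}$, so the total error probability is at most $1/k$. Since $\tau\ge k$, the budget allows $m=\log_2\tau-O(\log\log\tau)$.

**Accept/reject responses.** Let $e_1,\dots,e_m$ be the unit vectors in $\{0,1\}^m$. Let $E$ be the adjacency matrix of the simple graph that joins $e_j$ to every $v$ with $v_j=0$. It has at most $m2^m$ nonzero entries, so its operator norm is at most $\sqrt{m2^m}$. Put

$$\gamma=\frac1{1+\sqrt{m2^m}},\qquad C_0=\gamma\mathbf 1\mathbf 1^\top+(1-\gamma)I-\gamma E.$$

This is a relaxation with entries in $\{0,\gamma,1\}$. The matrix $(1-\gamma)I-\gamma E$ is positive semidefinite, so $C_0$ is safe by Lemma B.1(ii).

By construction, $C_0(e_j,v)=0$ if $v_j=0$, and $C_0(e_j,v)\ge\gamma$ if $v_j=1$. Try each $e_j$ a total of $\lceil2\gamma^{-1}\log k\rceil$ times, and declare $v_j=1$ exactly when some trial is accepted. Each bit is wrong with probability at most $k^{-2}$, so the total error probability is at most $1/k$. A round uses $O(m^{3/2}2^{m/2}\log k)$ trials, which allows $m=2\log_2\tau-O(\log\log\tau)$.

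**The product relaxation.** Let $t=e^{-1/k}$, and draw the candidates independently and uniformly from $\{0,1\}^k$. For a candidate $u$ with a response $R$ of either kind,

$$\mathbb E[R\,(2u_j-1)]=(2y_j-1)\,c_k,\qquad c_k=\frac{1-t}2\Big(\frac{1+t}2\Big)^{k-1}\ge\frac1{4ek}.\tag{11}$$

The inequality uses $1-t\ge1/(2k)$ and $(1+t)/2\ge t$. The variable $R\,(2u_j-1)$ is sub-Gaussian with an absolute constant. With $O(k^2\log k)$ trials, the sign of its empirical mean therefore gives $y_j$ with error probability at most $k^{-2}$. The same trials serve for every $j$, and a union bound completes the proof. □
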